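# Dimension-Free Convergence of Iterative Markovian Fitting for Generative Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate at which Iterative Markovian Fitting (IMF) computes a Schrödinger bridge from noise to data. The prior is strongly log-concave with scale $\sigma$, the data law is arbitrary on a ball of radius $R$, and the noise level $\varepsilon$ is any positive number. Put $r=\sigma R/\varepsilon$. We prove that each iteration multiplies the Kullback–Leibler divergence to the bridge by at most $1-1/(14+28r^2)$, in every dimension. The same bound holds in discrete time with one well-placed intermediate time. A two-point data law shows that order $r^2$ iterations are necessary on every time grid. The main tool is a log-Sobolev inequality for couplings whose constant depends only on the prior.

## 1. Introduction

Transporting one distribution to another by a Markov process is a basic task in generative modeling. The Schrödinger bridge is the transport closest to Brownian motion in relative entropy (Léonard, 2014), and it turns noise into data in finite time (De Bortoli et al., 2021). Iterative Markovian Fitting computes this bridge by repeated regression (Shi et al., 2023; Peluchetti, 2023). Each iteration joins paired samples by Brownian bridges, fits a Markov process to these paths, and uses that process to pair the samples again. A discrete-time version fits finitely many transition kernels (Gushchin et al., 2024).

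Every iteration trains a model, so the number of iterations matters. The works that introduced IMF prove convergence without a rate. Gentiloni Silveri et al. (2025) obtain exponential convergence when both marginals are strongly or weakly log-concave and the time horizon, equivalently the noise level, is large enough. Sokolov and Korotin (2025) obtain a rate on finite state spaces. For a bidirectional variant, Kholkin et al. (2026) prove rates in some Gaussian cases and weak convergence for bounded marginals.

Generative modeling falls outside these rate results. Its prior is simple, but its data may be multimodal, discrete or supported near a manifold, and its noise level is often small. For Sinkhorn's algorithm, one log-concave marginal is known to give polynomial dependence on the noise level (Chizat et al., 2024). We know of no published counterpart for IMF.

We settle this question for bounded data. We show that (i) IMF converges geometrically at every noise level and on every time grid; (ii) from the independent coupling, in continuous time or on a suitable grid, it reaches divergence $\delta$ within $O\big((1+r^2)\log(2+r^2/\delta)\big)$ iterations; and (iii) the factor $r^2$ is optimal. Nothing about the data enters these bounds except its radius.

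Section 2 recalls bridges and IMF. Section 3 proves the log-Sobolev inequality and derives the rate from it. Section 4 gives the matching lower bound, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Relative Entropy and Log-Concavity

We use two properties of the Kullback–Leibler divergence. It is unchanged by invertible changes of coordinates. Also, for a random law $\Lambda$ with mean $\bar\Lambda$ and any law $\lambda$,

$$
\mathbb E\,\mathrm{KL}(\Lambda\|\lambda)=\mathbb E\,\mathrm{KL}(\Lambda\|\bar\Lambda)+\mathrm{KL}(\bar\Lambda\|\lambda). \tag{1}
$$

Identity (1) is classical (Topsøe, 1979); see Zhang et al. (2026, Theorem 2) for both properties. We also use the chain rule, Pinsker's inequality, and the entropy inequality $\mathbb E_\lambda f\le \mathrm{KL}(\lambda\|\lambda')+\log\mathbb E_{\lambda'}e^f$.

Write $\mu\in\mathrm{SLC}(\rho)$ if $\mu$ has density $e^{-U}$ with $U-|x|^2/(2\rho)$ convex. The value $U=+\infty$ is allowed. For such $\mu$ and every law $\lambda$,

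$$
\mathrm{Var}_\mu f\le\rho\,\mathbb E_\mu|\nabla f|^2,\qquad |\mathbb E_\lambda X-\mathbb E_\mu X|^2\le2\rho\,\mathrm{KL}(\lambda\|\mu), \tag{2}
$$

$$
\mathrm{KL}\big(\lambda*\mathcal N(0,sI)\,\|\,\mu*\mathcal N(0,sI)\big)\le\frac{\rho}{\rho+s}\,\mathrm{KL}(\lambda\|\mu). \tag{3}
$$

See Bakry et al. (2014) for (2), and the forward step of the proximal sampler analysis in Chen et al. (2022) for (3). We call $\mu$ *regular* if $U$ is smooth and each of its derivatives of order at least two is bounded. The variance of a vector is the sum of the variances of its coordinates. Matrices carry the Frobenius norm and inner product.

### 2.2 Schrödinger Bridges

Let $p_0\in\mathrm{SLC}(\sigma^2)$ on $\mathbb R^d$, for example $p_0=\mathcal N(0,\sigma^2I)$. Let $p_1$ be supported in a ball of radius $R$, which we translate to the origin. Join a coupled pair $(\mathsf X_0,\mathsf X_1)$ by a Brownian bridge $(\mathsf X_t)_{0\le t\le1}$ of variance $\varepsilon t(1-t)$, and change coordinates:

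$$
X=\frac{\mathsf X_0}{\sigma},\qquad Y=\frac{\sigma\mathsf X_1}{\varepsilon},\qquad s=\frac{\varepsilon t}{\sigma^2(1-t)},\qquad Z_s=\frac{\mathsf X_t}{\sigma(1-t)}.
$$

Then

$$
Z_s=X+sY+\beta_s,\qquad s\ge0, \tag{4}
$$

where $\beta$ is a standard Brownian motion independent of $(X,Y)$. The law $\mu$ of $X$ lies in $\mathrm{SLC}(1)$, and the law $\nu$ of $Y$ is supported in $\{|y|\le r\}$. The path determines $Y=\lim_{s\to\infty}Z_s/s$. This change preserves divergences and the Markov property, so we work with (4).

Let $\Pi(\mu,\nu)$ be the set of couplings, and write $q_x$ for the law of $Y$ given $X=x$ under $q$. A **Gibbs kernel** has the form

$$
\pi^g_x(dy)=e^{x\cdot y+g(y)-\varphi(x)}\,\nu(dy),
$$

with $g$ bounded. Its normalizer $\varphi$ is convex and $r$-Lipschitz. Exactly one coupling $q^*\in\Pi(\mu,\nu)$ has a Gibbs kernel, and it is the Schrödinger coupling (Nutz, 2021). Its potential $g$ is bounded because $e^{-g(y)}=\int e^{x\cdot y-\varphi(x)}d\mu$ and $\mu$ has all exponential moments.

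Define $F(q)=\mathrm{KL}(q\|q^*)$, where $q^*$ always has the same marginals as $q$. The log-ratio of two Gibbs kernels is a function of $x$ plus a function of $y$. Hence, for every bounded $g$,

$$
\mathbb E\,\mathrm{KL}(q_X\|\pi^g_X)=F(q)+\mathbb E\,\mathrm{KL}(q^*_X\|\pi_X^g). \tag{5}
$$

In the same way, with $I$ denoting mutual information,

$$
F(q)=J(q)-\min_{\Pi(\mu,\nu)}J,\qquad J(q)=I_q(X;Y)-\mathbb E_q[X\cdot Y]. \tag{6}
$$

The Schrödinger bridge $P^*$ is the law of (4) under $q^*$. Under $P^*$, the law of $Y$ given $Z_{[0,s]}$ is proportional to $e^{Z_s\cdot y-s|y|^2/2+g(y)}\nu(dy)$. It depends on the path only through $Z_s$.

### 2.3 Iterative Markovian Fitting

Let $Q$ be the law of (4) under $q$. In its own filtration, $Z$ has drift $\mathbb E_Q[Y\mid Z_{[0,s]}]$. The **Markovian projection** $M$ starts from $\mu$, has unit diffusion, and has drift $\mathbb E_Q[Y\mid\mathcal G_s]$. There are two versions.

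- In continuous time, $\mathcal G_s=\sigma(Z_s)$, and every $s>0$ is called a *fitted time*.
- On a grid $0=s_0<s_1<\dots<s_L<s_{L+1}=\infty$, we take $\mathcal G_s=\sigma(Z_{[s_l,s]})$ for $s_l\le s<s_{l+1}$. The fitted times are $s_1,\dots,s_L$. Here $M$ concatenates the transitions of $Q$ between consecutive grid times.

In both versions, $M$ is Markov at fitted times and agrees with $Q$ on each $\mathcal G_s$. On a grid this holds by construction. In continuous time it is the mimicking theorem (Gyöngy, 1986; Brunick and Shreve, 2013), together with uniqueness in law for bounded drifts.

One IMF step replaces $q$ by the law $\mathcal Tq$ of $(X,Y)$ under $M$. We write $q^k=\mathcal T^kq^0$, and $Q^k,M^k$ for the path laws built from $q^k$.

## 3. Dimension-Free Markovian Fitting

We first show that one step lowers $F$ by a conditional mutual information, and that this gives contraction for narrow priors. We then split a general prior into narrow pieces. A log-Sobolev inequality for couplings shows that the Schrödinger couplings of the pieces stay close to the global one.

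### 3.1 Why Conditional Mutual Information?

The first lemma rests on the Pythagorean identity for Markovian projections (Shi et al., 2023; Gushchin et al., 2024).

**Lemma 1.** *If $F(q)<\infty$, then $\mathcal Tq\in\Pi(\mu,\nu)$, and for every fitted time $s$,*

$$
F(\mathcal Tq)\le\mathrm{KL}(M\|P^*)\le F(q)-I_Q(X;Y\mid Z_s).
$$

*Proof.* The drifts of $Q$, $M$ and $P^*$ are bounded. By Girsanov's theorem, each divergence between these laws is half the expected integral of the squared difference of drifts. The drift of $P^*$ is $\mathcal G_s$-measurable, and $M=Q$ on $\mathcal G_s$. Orthogonality of conditional expectation therefore gives

$$
F(q)=\mathrm{KL}(Q\|P^*)=\mathrm{KL}(Q\|M)+\mathrm{KL}(M\|P^*).
$$

In particular $M\ll P^*$, so $Y=\lim Z_s/s$ exists under $M$. It has law $\nu$ because the time marginals of $M$ and $Q$ agree. The first inequality is data processing.

Under $M$, the variables $X$ and $Y$ are independent given $Z_s$. The chain rule and (1) yield

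$$
\mathrm{KL}(Q\|M)\ge\mathbb E_Q\,\mathrm{KL}(Q_{Y|X,Z_s}\|M_{Y|Z_s})\ge I_Q(X;Y\mid Z_s).\qquad\square
$$

**Lemma 2 (Narrow priors).** *Suppose the first marginal of $q$ lies in $\mathrm{SLC}(\rho)$, $|Y|\le r$, and $F(q)<\infty$. Then for all $s>0$,*

$$
I_Q(X;Y\mid Z_s)\ge\Big(e^{-sr^2}-\frac{\rho}{\rho+s}\Big)F(q).
$$

*Proof.* Write $Z=Z_s$. Since $P^*_{Y|X,Z}=P^*_{Y|Z}$, the chain rule and (1) give

$$
F(q)\le\mathrm{KL}(Q_{XZ}\|P^*_{XZ})+I_Q(X;Y\mid Z)+\mathrm{KL}(Q_{YZ}\|P^*_{YZ}).
$$

Under $q^*$, the law of $X$ given $Y$ lies in $\mathrm{SLC}(\rho)$, because $\varphi$ is convex. By (3), the last term is at most $\rho F(q)/(\rho+s)$.

For the first term, fix $x$ with $K=\mathrm{KL}(q_x\|q^*_x)<\infty$. Let $f(u)$ be the divergence between the laws of $uY+\beta_u$ under $Y\sim q_x$ and $Y\sim q_x^*$. This observation is sufficient for the path up to time $u$. By Girsanov's theorem, $f'(u)$ is half the expected squared difference of the two posterior means (Verdú, 2010). The expected divergence between the posteriors is $K-f(u)$, so Pinsker's inequality gives $f'\le r^2(K-f)$. Thus $f(s)\le(1-e^{-sr^2})K$. Averaging over $x$ bounds the first term by $(1-e^{-sr^2})F(q)$. $\square$

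For $\rho=1$ and $r\ge1$, the coefficient in Lemma 2 is negative for every $s>0$. The next two subsections overcome this.

### 3.2 A Log-Sobolev Inequality for Couplings

Suppose $\nu$ has finitely many atoms $y_1,\dots,y_n$, and write $q_x(y_i)$ for their conditional probabilities. With $m(x)=\mathbb E[Y\mid X=x]$, define

$$
G(q)=\mathbb E\,\big|\nabla_x\log q_X(Y)-(Y-m(X))\big|^2 .
$$

This is the expected variance of $\nabla_x\log q_X(Y)-Y$ given $X$. It vanishes on Gibbs kernels.

**Theorem 1 (The constant depends only on the prior).** *Let $\mu\in\mathrm{SLC}(\rho)$ be regular and let $\nu$ be finitely supported. Every $q\in\Pi(\mu,\nu)$ with a smooth positive kernel satisfies*

$$
F(q)\le\frac\rho2\,G(q).
$$

*Proof.* Replacing $(X,Y)$ by $(X/\sqrt\rho,\sqrt\rho\,Y)$, we may take $\rho=1$. We may also assume $G(q)<\infty$. Let $r=\max_i|y_i|$.

**Step 1: an enlarged class.** For $j\ge0$, consider the prior $\mu\otimes\mathcal N(0,I_j)$, still written $e^{-U}$, and pad the atoms with zeros. Let $\mathcal C$ consist of all kernels, for all $j$, that have marginal $\nu$, are bounded away from zero, and have bounded derivatives of every order. Put

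$$
W=\nabla_x\log q_X(Y),\qquad \bar Y=Y-m(X),\qquad N=\nabla^2U-I\succeq0,
$$

$$
A=\mathbb E[WW^{\mathsf T}\mid X],\qquad B=\mathbb E[\bar YW^{\mathsf T}\mid X],\qquad C=\mathbb E[\bar Y\bar Y^{\mathsf T}\mid X].
$$

Let $a,b,c$ be the expected traces of $A,B,C$, and let $H=-\mathbb E\log q_X(Y)$. Differentiating $\sum_iq_x(y_i)=1$ and integrating by parts give

$$
\mathbb E[W\mid X]=0,\quad \mathbb E[\nabla W\mid X]=-A,\quad B=\nabla m,\quad b=\mathbb E[\nabla U(X)\cdot Y].
$$

The kernel of $q^*$ depends only on the first $d$ coordinates. So, with a constant $c_0$ independent of $q$ and $j$,

$$
G=a-2b+c,\qquad F=c_0-H-\mathbb E[X\cdot Y],
$$

$$
\mathcal A:=\tfrac12G-F=\tfrac12a+\tfrac12c+H-\mathbb E[(\nabla U(X)-X)\cdot Y]-c_0. \tag{7}
$$

Let $P_t$ be the semigroup generated by $\mathcal L=\Delta-\nabla U\cdot\nabla$, acting on each function $x\mapsto q_x(y_i)$. For the kernel in the statement, $(1-t)P_tq+t\nu$ lies in $\mathcal C$ for $0<t<1$. Its value of $a$ is at most that of $q$, and the other terms of (7) converge as $t\downarrow0$. It therefore suffices to prove $\mathcal A\ge0$ on $\mathcal C$.

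We need two pointwise inequalities:

$$
2|B|^2\le|A|^2+|C|^2,\qquad\langle N,A-2B+C\rangle\ge0. \tag{8}
$$

For the first, let $(W',\bar Y')$ be an independent copy of $(W,\bar Y)$ given $X$. Then

$$
|A|^2+|C|^2-2|B|^2=\mathbb E[(W\cdot W'-\bar Y\cdot\bar Y')^2\mid X].
$$

The second expression in (8) equals $\mathbb E[(W-\bar Y)\cdot N(W-\bar Y)\mid X]$.

**Step 2: diffusing the kernel.** The curve $P_tq$ stays in $\mathcal C$. Integration by parts and Bochner's formula give

$$
\dot H=a,\qquad \tfrac12\dot a=-\mathbb E|\nabla W|^2-\mathbb E\langle N+I,A\rangle,\qquad\tfrac12\dot c=\mathbb E|B|^2.
$$

Also, $\frac{d}{dt}\mathbb E[f(X)\cdot Y]=-\mathbb E\langle\nabla f,B\rangle$ for $f(x)=x$ and for $f(x)=\nabla U(x)-x$. Jensen's inequality gives $\mathbb E|\nabla W|^2\ge\mathbb E|A|^2$. Hence

$$
\dot{\mathcal A}\le\mathbb E\big[|B|^2-|A|^2+\langle N,B-A\rangle\big],\qquad\dot F=b-a. \tag{9}
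$$

**Step 3: adding new coordinates.** Let $\xi$ be an independent standard Gaussian of the same dimension as $X$. For small $\delta>0$, let $\chi$ be a smooth odd function, constant near $\pm\infty$, with $|\chi|\le\delta^{-1/2}$, $|\chi'|\le1$, and $\chi(t)=t$ for $|t|\le\delta^{-1/2}/2$. Apply it coordinatewise, and set

$$
q^\delta_{x,\xi}(y)=q_x(y)(1+\delta u),\qquad u=(y-m(x))\cdot\chi(\xi).
$$

This kernel sums to one and has marginal $\nu$. Let $\Phi_t(x,\xi)=(x_t,\xi_t)$ be the Hamiltonian flow $\dot x=\xi$, $\dot\xi=-\nabla U(x)$. The flow preserves the law of $(X,\xi)$ and has bounded derivatives. Thus $q'=q^\delta\circ\Phi_\delta^{-1}$ lies in $\mathcal C$.

We claim that

$$
\begin{aligned}
\mathcal A(q')-\mathcal A(q)&\le\tfrac{\delta^2}2\,\mathbb E\big[|B|^2-|C|^2+\langle N,B-C\rangle\big]+o(\delta^2),\\
F(q')-F(q)&=\tfrac{\delta^2}2(b-c)+o(\delta^2),
\end{aligned} \tag{10}
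$$

uniformly over all $j$ and all $q\in\mathcal C$ with $a$ below a fixed bound.

Three observations give the uniformity. First, $\bar Y$ and $N$ vanish outside the first $d$ coordinates, so $|\delta u|\le2r\sqrt{d\delta}$. Second, $N$ depends only on these coordinates, and the flow moves the first $d$ coordinates of $x$ and $\xi$ autonomously. Third, $\mathbb E|B|^2\le r^2a$. Expectations below are under the original law of $(X,Y)$, with $\xi$ independent.

Terms linear in $\delta$ vanish because $\chi$ is odd. The conditional mean under $q^\delta$ is $m+\delta C\chi$, so

$$
H'=H-\tfrac{\delta^2}2c+o(\delta^2),\qquad c'=c-\delta^2\,\mathbb E|C|^2+o(\delta^2). \tag{11}
$$

For either function $f$ of Step 2, only its first $d$ components matter. For these, in $L^2$,

$$
f(x_\delta)=f+\delta\,\nabla f\,\xi+\tfrac{\delta^2}2\big(\nabla^2f[\xi,\xi]-\nabla f\,\nabla U\big)+O(\delta^3).
$$

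Using $\mathbb E[\mathcal Lf\cdot m]=-\mathbb E\langle\nabla f,B\rangle$, we get

$$
\mathbb E[(1+\delta u)f(x_\delta)\cdot Y]=\mathbb E[f\cdot Y]+\tfrac{\delta^2}2\,\mathbb E\langle\nabla f,2C-B\rangle+o(\delta^2). \tag{12}
$$

It remains to bound $a'$. Let $p(t)=(p_1(t),p_2(t))$ be the gradient of $\log(q^\delta\circ\Phi_t^{-1})$ at $\Phi_t(x,\xi)$, so that $a'=\mathbb E[(1+\delta u)|p(\delta)|^2]$. Initially,

$$
p(0)=\Big(W-\frac{\delta B^{\mathsf T}\chi}{1+\delta u},\ \frac{\delta\,\mathrm{diag}(\chi')\bar Y}{1+\delta u}\Big),
$$

and therefore $\mathbb E[(1+\delta u)|p(0)|^2]=a+\delta^2(\mathbb E|B|^2+c)+o(\delta^2)$.

Write $N_t=N(x_t)$. Along the flow, $\dot p_1=(N_t+I)p_2$ and $\dot p_2=-p_1$, so $\frac d{dt}|p|^2=2p_1\cdot N_tp_2$. For $t\le\delta$ we have $p_1=W+O(\delta)$ and $p_2=\delta\bar Y-tW+o(\delta)$ in $L^2$. Up to $o(\delta^2)$, the flow therefore adds

$$
2\,\mathbb E\int_0^\delta W\cdot N_t(\delta\bar Y-tW)\,dt\le2\,\mathbb E\int_0^\delta\big[(\delta-2t)\,W\cdot N_t\bar Y+t\,\bar Y\cdot N_t\bar Y\big]dt.
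$$

The inequality uses $(W-\bar Y)\cdot N_t(W-\bar Y)\ge0$. Since $N_t\to N$ in $L^2$ and $\bar Y$ is bounded, replacing $N_t$ by $N$ on the right costs $o(\delta^2)$. The first term then integrates to zero. Hence

$$
a'\le a+\delta^2\big(\mathbb E|B|^2+c+\mathbb E\langle N,C\rangle\big)+o(\delta^2). \tag{13}
$$

Substituting (11)–(13) into the formulas for $F$ and $\mathcal A$ proves (10).

**Step 4: near-minimizers have small $G$.** Fix $\eta\in(0,1)$, and let

$$
D=\mathcal A+\eta F=\tfrac12G-(1-\eta)F.
$$

The function $F$ is bounded on $\mathcal C$, so $D_*=\inf_{\mathcal C}D$ is finite. Moreover, $a\le2G+2r^2$ is bounded on $\{D\le D_*+1\}$.

Choose $q\in\mathcal C$ with $D(q)\le D_*+\delta^3$. Replace it by $P_tq$, where $t\ge0$ minimizes $D(P_tq)+\delta t$. The new $q$ still has $D(q)\le D_*+\delta^3$, and its right derivative along Step 2 satisfies $\dot D\ge-\delta$. Step 3 cannot lower $D$ by more than $\delta^3$. Adding (9) and (10), and using (8), gives

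$$
-3\delta\le\dot D+\frac{2}{\delta^2}\big(D(q')-D(q)\big)\le\eta(2b-a-c)+o(1)=-\eta\,G(q)+o(1).
$$

Letting $\delta\downarrow0$ produces a sequence in $\mathcal C$ with $D\to D_*$ and $G\to0$.

**Step 5: identifying the limit.** Along this sequence,

$$
\nabla q_x(y_i)=q_x(y_i)(y_i-m(x))+o(1)\quad\text{in }L^2. \tag{14}
$$

The main term has no component in the extra coordinates. Let $\bar q$ be the average of $q$ over those coordinates. The Gaussian Poincaré inequality, whose constant does not depend on $j$, gives $q-\bar q\to0$ in $L^2$. Hence $\bar q$, with its own conditional mean, satisfies (14) on $\mathbb R^d$.

By Rellich's theorem and boundedness, a subsequence of $\bar q$ converges in $L^2(\mu)$. The limit has marginal $\nu$ and satisfies (14) with no error. It is therefore Lipschitz, and then $C^1$. By Grönwall's inequality, a component that vanishes somewhere vanishes everywhere, which its marginal rules out. The log-ratio of components $i$ and $l$ thus has gradient $y_i-y_l$.

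The limit is a Gibbs kernel with marginal $\nu$, so it is the kernel of $q^*$. Both $H$ and $\mathbb E[X\cdot Y]$ pass to the limit, so $F\to0$ and $D_*=0$. Thus $(1-\eta)F\le G/2$ on $\mathcal C$. Let $\eta\downarrow0$. $\square$

**Remark 1 (Earlier ideas).** The functional $G$ is the $x$-part of the projected Fisher information of Conforti et al. (2023), who prove a log-Sobolev inequality for couplings at large regularization. Theorem 1 places no restriction on the number or location of the atoms, and hence none on the regularization. Step 2 is the Bakry–Émery calculation. Step 3 adapts an idea from the Gaussian multi-bubble theorem of Milman and Neeman (2022), where stability is tested by a variation multiplied by an unused coordinate.

### 3.3 Localization of the Prior

We now condition on a noisy copy of $X$, as in stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Let $V=X+\sqrt\tau\,\xi$, with $\xi$ an independent standard Gaussian. Write $q^{[v]}$ for the law of $(X,Y)$ given $V=v$. Its kernel is still $q_x$, and its first marginal lies in $\mathrm{SLC}(\bar\tau)$, where $\bar\tau=\tau/(1+\tau)$. Define

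$$
F_\tau(q)=\mathbb E\,F(q^{[V]}).
$$

Each piece is compared here with the Schrödinger coupling of its own marginals.

**Theorem 2 (Local optimality controls global optimality).** *Let $\mu\in\mathrm{SLC}(1)$, and let $\nu$ be any law on $\{|y|\le r\}$. For all $q\in\Pi(\mu,\nu)$ and $\tau>0$,*

$$
F(q)\le\Big(1+\frac1\tau+r^2\Big)F_\tau(q).
$$

*Proof.* **Step 1: regular prior and finitely many atoms.** Absorb the weights of $\nu$ into $g$, so that $\pi_x^g(y_i)\propto e^{x\cdot y_i+g_i}$. Let $\pi^{g(v)}$ be the Schrödinger kernel for $q^{[v]}$, normalized by $\sum_ig_i(v)=0$. It is determined by

$$
\int e^{-|x-v|^2/(2\tau)}\big(\pi_x^{g(v)}(y_i)-q_x(y_i)\big)\,\mu(dx)=0,\qquad i=1,\dots,n. \tag{15}
$$

The Jacobian in $g$ is a positive integral of the matrices $\mathrm{diag}(\pi_x)-\pi_x\pi_x^{\mathsf T}$. It is positive definite on $\{\sum_ig_i=0\}$, so $g(v)$ is smooth.

Consider the kernel $\hat q_{x,\xi}=\pi_x^{g(x+\sqrt\tau\xi)}$, with prior $\mu\otimes\mathcal N(0,I)$ and atoms $(y_i,0)$. By (15), its marginal is $\nu$. Its Schrödinger kernel is therefore $q^*_x$. Apply (5) given $V$, with comparison kernel $q_x^*$, and then apply Theorem 1:

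$$
F(q)=F_\tau(q)+F(\hat q)\le F_\tau(q)+\tfrac12G(\hat q). \tag{16}
$$

Fix $v$, and let $\mathbb E^v$ and $\mathrm{Var}^v$ refer to the Schrödinger coupling for $q^{[v]}$. Let $w_i$ be its mass at $y_i$. Put

$$
\psi(y_i)=\nabla g_i(v),\qquad \mathcal E(v)=\mathbb E^v\,\mathrm{Var}^v(\psi(Y)\mid X).
$$

The definition of $G$ gives $G(\hat q)=(1+\tau)\,\mathbb E\,\mathcal E(V)$.

Let $\Delta_i$ be the mean of $X$ given $Y=y_i$ under $q^{[v]}$, minus the same mean under its Schrödinger coupling. The two couplings have equal marginals, so $\sum_iw_i\Delta_i=0$. Differentiate (15) in $v$, take the inner product with $\psi(y_i)$, and sum over $i$. This gives

$$
\mathcal E(v)=\frac1\tau\sum_iw_i\,\Delta_i\cdot\big(\psi(y_i)-\mathbb E^v\psi(Y)\big). \tag{17}
$$

Under the Schrödinger coupling, the law of $X$ given $Y$ lies in $\mathrm{SLC}(\bar\tau)$. By (2) and the chain rule,

$$
\sum_iw_i|\Delta_i|^2\le2\bar\tau F(q^{[v]}).
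$$

The gradient in $x$ of $\mathbb E^v[\psi(Y)\mid X=x]$ is the conditional covariance of $\psi(Y)$ and $Y$. Its squared norm is at most $r^2\,\mathrm{Var}^v(\psi(Y)\mid X=x)$. The law of total variance and (2) then give

$$
\mathrm{Var}^v\psi(Y)\le(1+\bar\tau r^2)\,\mathcal E(v).
$$

Cauchy–Schwarz in (17) now yields $\mathcal E(v)\le2\bar\tau(1+\bar\tau r^2)F(q^{[v]})/\tau^2$. Therefore

$$
\tfrac12G(\hat q)\le\frac{1+\bar\tau r^2}{\tau}F_\tau(q)\le\Big(\frac1\tau+r^2\Big)F_\tau(q),
$$

and (16) proves the claim in this case.

**Step 2: general prior.** Keep the finite kernel fixed, extending it arbitrarily off the support of $\mu$. Let $\mu_h$ be the law of $(X+\sqrt h\,\xi)/\sqrt{1+h}$. It lies in $\mathrm{SLC}(1)$. It is regular because the derivatives of order at least two of its potential are given by cumulants of uniformly strongly log-concave posteriors. As $h\downarrow0$, we have $\mu_h\to\mu$ in $L^1((1+|x|)\,dx)$.

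By (5),

$$
F(q)=\min_{g\in\mathbb R^n}\mathbb E\,\mathrm{KL}(q_X\|\pi_X^g),\qquad F_\tau(q)=\inf_{g(\cdot)\ \mathrm{bounded}}\mathbb E\,\mathrm{KL}(q_X\|\pi_X^{g(V)}).
$$

Each integrand grows at most linearly in $|X|$, so each expectation converges as $h\downarrow0$. Thus $F_\tau$ is upper semicontinuous along this approximation. The first objective is convex in $g$, and its limit is coercive modulo constants, so its minimum converges. The inequality passes to the limit.

**Step 3: general data.** Take nested finite partitions of the ball with cell diameters at most $1/l$. Let $Y_l$ be a representative of the cell containing $Y$, and let $q_l$ be the law of $(X,Y_l)$.

Quantizing a coupling does not increase its mutual information. Conversely, a quantized coupling can be lifted by sampling from $\nu$ within the cell, which keeps the mutual information unchanged. Both operations change $\mathbb E[X\cdot Y]$ by at most $\mathbb E|X|/l$. So the minimum in (6) also changes by at most this amount.

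Since $I(X;Y_l)\uparrow I(X;Y)$, we obtain

$$
F(q_l)\to F(q),\qquad F(q_l)\le F(q)+2\,\mathbb E|X|/l.
$$

Applying the second bound given $V$ shows that $F_\tau(q_l)\le F_\tau(q)+2\,\mathbb E|X|/l$. Let $l\to\infty$. $\square$

### 3.4 Geometric Convergence for Generation

**Theorem 3 (Every noise level and every dimension).** *Let $p_0\in\mathrm{SLC}(\sigma^2)$, let $p_1$ be supported in a ball of radius $R>0$, and put $r=\sigma R/\varepsilon$. Suppose $q^0$ has the prescribed marginals and $\mathrm{KL}(q^0\|q^*)<\infty$. For every fitted time $s$ and every $k\ge1$,*

$$
\mathrm{KL}(q^k\|q^*)\le\mathrm{KL}(M^{k-1}\|P^*)\le(1-\kappa)^k\,\mathrm{KL}(q^0\|q^*),\qquad\kappa=\frac{s\,e^{-2sr^2}}{5(1+s)}.
$$

*In continuous time, and on every grid containing the original time $t_*=\varepsilon/(\varepsilon+2R^2)$, one may take*

$$
\kappa=\frac1{14(1+2r^2)}.
$$

*The independent coupling has $\mathrm{KL}(q^0\|q^*)\le r^2/2$.*

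*Proof.* Let $F(q)<\infty$. Put $\theta=sr^2$ and $\tau=se^{-\theta}/2$. By (5), $F_\tau(q)\le F(q)$, so $F(q^{[v]})$ is finite for almost every $v$.

Given $X$, the variable $V$ is independent of $(Y,Z_s)$. Hence

$$
I(X;Y\mid Z_s)=I(V;Y\mid Z_s)+I(X;Y\mid Z_s,V).
$$

Apply Lemma 2 to each $q^{[v]}$. Since $\bar\tau/(\bar\tau+s)\le e^{-\theta}/2$, we get $I(X;Y\mid Z_s)\ge e^{-\theta}F_\tau(q)/2$. Theorem 2 and the bound $\theta\le e^\theta/2$ then give

$$
F(q)\le2e^\theta\Big(1+\frac{2e^\theta+\theta}{s}\Big)I(X;Y\mid Z_s)\le5e^{2\theta}\Big(1+\frac1s\Big)I(X;Y\mid Z_s). \tag{18}
$$

Insert (18) into Lemma 1 and iterate. The time $t_*$ corresponds to $s=1/(2r^2)$. There $\kappa=1/(5e(1+2r^2))$, and $5e<14$.

Finally, let $I^*=I_{q^*}(X;Y)$. By (6) and (2),

$$
F(\mu\otimes\nu)=\mathbb E\big[(\mathbb E_{q^*}[X\mid Y]-\mathbb EX)\cdot Y\big]-I^*\le r\sqrt{2I^*}-I^*\le r^2/2.\qquad\square
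$$

**Remark 2 (Other priors).** Suppose the prior is $w\mu$, with $\mu\in\mathrm{SLC}(1)$ and $\sup w/\inf w\le\Lambda$. Then the contraction holds with $\kappa/\Lambda$, by the argument of Holley and Stroock (1987). Indeed, fix the kernel $q_x$. By (5) and (1), both $F$ and $I(X;Y\mid Z_s)$ are infima of integrals of nonnegative functions against the prior. Reweighting multiplies the first by at most $\sup w$ and the second by at least $\inf w$, so (18) loses at most a factor $\Lambda$. In particular, every log-concave density supported in a ball of radius $\sigma$, such as a uniform prior, is covered with $\Lambda=\sqrt e$.

## 4. A Two-Point Benchmark

We now show that the order $r^2$ is needed, even for a Gaussian prior and two data points in the plane.

**Theorem 4 (The rate is optimal).** *Let $r\ge1$, let $\mu=\mathcal N(0,I_2)$, and let $\nu$ be uniform on $\{\pm re_1\}$. There is $q^0\in\Pi(\mu,\nu)$ with $0<F(q^0)<\infty$ such that, in continuous time and on every grid,*

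$$
F(q^k)\ge F(q^0)/100\qquad\text{for all }k\le r^2/900.
$$

*Proof.* Write $Y=rSe_1$ with $S=\pm1$, and use superscripts for coordinates. Under $q^*$, we have $\mathbb E[S\mid X]=\tanh(rX^{(1)})$, and $X^{(2)}$ is independent of $(X^{(1)},S)$. Let $h=\mathbb E\,\mathrm{sech}^2(rX^{(1)})$. Bounding the Gaussian density above, and below on $[-1/r,1/r]$, gives $1/(3r)\le h\le0.8/r$.

Define

$$
\frac{dq^0}{dq^*}=1+\tfrac12\big(S-\tanh(rX^{(1)})\big)\,\mathrm{sign}\,X^{(2)}.
$$

This coupling has the required marginals. Put $F_k=F(q^k)$ and $\Theta_k=\mathbb E_{q^k}[SX^{(2)}]$. Since KL is at most the $\chi^2$-divergence,

$$
0<F_0\le h/4,\qquad\Theta_0=h/\sqrt{2\pi}\ge0.39h.
$$

We use the following consequence of the entropy inequality twice. Suppose that under $\lambda'$, the variable $f$ is conditionally Gaussian with mean zero and variance $4O$. Apply the entropy inequality to $\alpha f-2\alpha^2O$ and optimize over $\alpha$. This gives

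$$
(\mathbb E_\lambda f)^2\le8\,\mathrm{KL}(\lambda\|\lambda')\,\mathbb E_\lambda O. \tag{19}
$$

**Step 1: $\Theta_k$ bounds the divergence from below.** Let $E_s=\{SZ_s^{(1)}<0\}$. We have $q^*(E_0)\le h/2$. The entropy inequality then gives

$$
q^k(E_0)\le F_k+(e-1)h/2\le5h/4.
$$

Apply (19) with $\lambda=q^k$, $\lambda'=q^*$, $f=(S-\mathrm{sign}\,X^{(1)})X^{(2)}$ and $O=\mathbf 1_{E_0}$. Since $X\sim\mu$, the mean of $f$ is $\Theta_k$. Hence

$$
\Theta_k^2\le10hF_k. \tag{20}
$$

**Step 2: paths spend little time on the wrong side.** Let $O_T=\int_0^T\mathbf 1_{E_s}\,ds$. Under $P^*$, the process $SZ^{(1)}_s$ is a Brownian motion with drift $r$. By Itô's formula, $e^{r^2O_s/4}\big(1+e^{-rSZ_s^{(1)}}\big)$ is a nonnegative supermartingale. Therefore

$$
\mathbb E_{P^*}e^{r^2O_\infty/4}\le1+\mathbb E\,\mathrm{sech}(rX^{(1)})\le1+1.26/r.
$$

Both $Q^k$ and $M^k$ have divergence at most $F_0\le0.2/r$ from $P^*$. Under either law, the entropy inequality gives

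$$
\mathbb E\,O_\infty\le6/r^3. \tag{21}
$$

**Step 3: $\Theta_k$ moves slowly.** Put

$$
\omega_s=Z_s^{(2)}-X^{(2)},\qquad f_T=S\omega_T-\int_0^T\mathrm{sign}(Z_s^{(1)})\,d\omega_s.
$$

Under $Q^{k+1}$, the Brownian motion $\omega$ is independent of $(S,Z^{(1)})$. So $f_T$ is conditionally centered Gaussian with variance $4O_T$. The chain rule and Lemma 1 give

$$
\mathrm{KL}(M^k\|Q^{k+1})=\mathrm{KL}(M^k\|P^*)-F_{k+1}\le F_k-F_{k+1}.
$$

Under $M^k$, the second coordinate has no drift. The stochastic integral has mean zero, and so

$$
\mathbb E_{M^k}f_T=\mathbb E_{M^k}[SZ_T^{(2)}]-\Theta_{k+1}.
$$

Next, $\mathbb E_{Q^k}[SZ_T^{(2)}]=\Theta_k$, and $Z_T$ has the same law under $M^k$ and $Q^k$. Replacing $S$ by $\mathrm{sign}\,Z_T^{(1)}$ under both laws gives

$$
\big|\mathbb E_{M^k}[SZ_T^{(2)}]-\Theta_k\big|\le2\sqrt{1+T}\,\Big(\sqrt{M^k(E_T)}+\sqrt{Q^k(E_T)}\Big).
$$

By (21), $M^k(E_T)+Q^k(E_T)$ is integrable in $T$. The right side therefore tends to zero along some sequence $T\to\infty$. Now (19) and (21) yield

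$$
(\Theta_k-\Theta_{k+1})^2\le48\,r^{-3}(F_k-F_{k+1}).
$$

Sum over iterations and apply Cauchy–Schwarz. For $k\le r^2/900$,

$$
|\Theta_k-\Theta_0|\le\sqrt{48kF_0/r^3}\le\sqrt{12kh/r^3}\le0.2h.
$$

Thus $\Theta_k\ge0.19h$, and (20) gives $F_k\ge0.0036h\ge F_0/100$. $\square$

**Remark 3 (Significance).** For $r\ge30$, Theorem 4 forces any contraction constant valid for all initial couplings to satisfy $\kappa\le(\log100)/\lfloor r^2/900\rfloor$. Together with Theorem 3, the worst-case value of $\kappa$ at small noise is $\Theta\big(\varepsilon^2/(\sigma^2R^2)\big)$. A single intermediate time attains this order, and adding further times cannot improve it.

## 5. Conclusions

We have determined, up to absolute constants, the worst-case contraction rate of IMF from a strongly log-concave prior to arbitrary bounded data. The rate depends only on $\sigma R/\varepsilon$, and it requires neither a large time horizon nor regularity of the data. The proof combines contraction for narrow priors with a log-Sobolev inequality for couplings.

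Our results concern exact projections. They do not cover unbounded data, where the results of Gentiloni Silveri et al. (2025) remain complementary. Two natural next steps are to replace the radius by a tail condition and to include the errors of learned drifts.
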